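\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\def\R{\mathbb R}
\def\V{\mathcal V}
\def\W{\mathcal W}
\def\C{\mathcal C}
\def\B{\mathcal B}
\def\F{\mathcal F}
\def\K{\mathcal K}
\def\M{\mathcal M}
\def\T{\mathfrak T}
\def\FW{\mathfrak W}
\def\w{\mathfrak w}
\DeclareMathOperator{\ord}{ord}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A converse to the normality criterion\\ for infimum gaps in Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Palladino and Rampazzo proved that a normal extended process has no infimum gap, as long as the original controls are \emph{abundant} among the extended ones. We ask which processes are free of gaps for \emph{every} abundant family. We answer this for closed targets and for systems on $\R^n$ that are measurable in time and $C^1$ in the state, with integrable bounds, abundance being understood in the uniform topology of trajectories. The processes in question are exactly the uniform limits of feasible relaxed processes made of finitely many arcs, each normal for a $C^1$ target that meets the reachable set of that arc at a single point. No rank condition, no convexity and no regularity of the given target are assumed. As a consequence, if every abundant family reaches a closed target, then one point of the target is reached by all of them. Examples show that this last statement fails for $G_\delta$ targets, and that the number of arcs cannot be bounded in terms of $n$.
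\end{abstract}

\section{Introduction}

An optimal control problem without minimizers is usually studied through an extension, in which the original family $\V$ of controls is replaced by a larger family $\W$. When the final state is constrained, this may lower the infimum even if every extended trajectory is a uniform limit of original ones, because the approximating trajectories may all miss the target. Since the work of J.~Warga \cite{W1,W2,W3}, such an \emph{infimum gap} has been ruled out by means of \emph{normality}. Building on Warga's notion of \emph{abundance}, in the form given by Kaskosz \cite{K}, Palladino and Rampazzo \cite{PR} obtained the following general criterion.

\medskip
{\bf (A)} \emph{If $\V$ is abundant in $\W$, there is no infimum gap at a normal extended process.}
\medskip

The definition of normality does not mention $\V$, so a normal process is protected against all abundant families at once. Some abnormal processes enjoy the same protection. This suggests a question.

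\medskip
{\bf Q.} \emph{Exactly which extended processes have no infimum gap, whatever the abundant family of original controls?}
\medskip

To describe the answer, consider the control system
\[
(E)\qquad \frac{dy}{ds}(s)=f(s,y(s),w(s)),\qquad y(0)=\bar y\in\R^n,\qquad w\in\W:=L^1([0,S],\FW),
\]
with solution $y[w]$, and a closed \emph{target} $\T\subset\R^n$. A process is \emph{feasible} if it ends in $\T$. For a family $\V\subset\W$ and a cost $h$, the original problem is
\[
(P)_\V\qquad \text{Minimize }\big\{h(y[v](S))\ \big|\ v\in\V,\ y[v](S)\in\T\big\}.
\]
We say that $\V$ \emph{has an infimum gap} at a feasible extended trajectory $\hat y$ if some $C^0$ neighbourhood of $\hat y$ contains no feasible trajectory $y[v]$ with $v\in\V$. For continuous costs this agrees with the usual definition by local infima (compare \cite[Lemma 3.1]{PR}).

Consider an arc of the convexified system, going from $x$ at time $a$ to $z$ at time $b$. We call it \emph{pinned} if it is normal for an auxiliary target, given by $C^1$ equations, in which $z$ is the only point reachable from $(a,x)$ at time $b$ (Definition \ref{pinned}). A process is \emph{piecewise pinned} if it is a finite concatenation of pinned arcs. Under hypothesis (SH) below, our main result (Theorem \ref{main}) reads as follows.

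\medskip
{\bf (B)} \emph{No abundant family has an infimum gap at $\hat y$ if and only if $\hat y$ is a uniform limit of feasible, piecewise pinned, relaxed trajectories.}
\medskip

So first-order normality becomes necessary, as well as sufficient, once three operations are allowed: cutting the time interval, changing the target on each piece, and passing to the limit. In particular, any no-gap criterion valid for all abundant families, of any order and based on any notion of tangent cone, implies the existence of such trajectories.

The result also allows an exchange of quantifiers. If each abundant family reaches some point of a closed target, then some point of the target is reached by every abundant family. This gives a formula for the supremum over abundant $\V$ of the value of $(P)_\V$ (Theorem \ref{global}).

The normality criteria in the literature are sufficient conditions. Besides those already quoted, they have been obtained by perturbation methods for convex relaxation \cite{PV}, for impulsive extensions \cite{MRV} and for problems with state constraints \cite{FM}. Motta, Palladino and Rampazzo \cite{MPR1,MPR2,MPR3} weakened normality to a higher-order condition involving Lie brackets, and they point out in \cite{MPR2} that first-order normality is far from necessary. For a point target, the closest notion to pinning is Sussmann's normal reachability \cite{S}. Conditions of this kind were used by Grasse and Sussmann \cite{GS} and by Bourdin and Tr\'elat \cite{BT} to reach a point exactly with controls from a restricted class. They place the endpoint in the interior of the reachable set, whereas a piecewise pinned process may end on its boundary (Section \ref{application}). We are not aware of an earlier answer to {\bf Q}.

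The ``if'' part of {\bf (B)} is a fixed point argument in the spirit of \cite{W2,K,PR}. The work lies in the converse. There we record, as a word in a finite alphabet, the time intervals on which a process can be made more controllable while hardly moving its endpoints. The key step (Proposition \ref{steer}) shows that $N+1$ disjoint intervals of this kind suffice to carry out the improvement continuously on an $N$-parameter family of processes. A minimal word then selects both the process and the partition of $[0,S]$. We borrow several standard devices: $Z$-sets \cite{T}, the colouring of an $N$-dimensional cover with $N+1$ colours \cite{O}, the multiset order \cite{DM}, and the choice of a point of maximal rank, as in \cite{Kr}.

Let us state the limits of the result. It concerns all abundant families together, and a particular family may avoid a gap for reasons of its own, as $\V=\W$ always does. We work in $\R^n$, and we treat neither state constraints nor dynamics that are merely Lipschitz.

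\subsection{Basic notions and notation}

The following hypothesis is assumed throughout. It is the Euclidean form of the one in \cite{PR}, with a separable set of control values.

\medskip
{\bf Hypothesis (SH).} \emph{$\FW$ is a separable metric space. The map $f(s,y,\w)$ is measurable in $s$, continuous in $(y,\w)$ and of class $C^1$ in $y$. There is $c\in L^1([0,S])$ such that $|f(s,y,\w)|\le c(s)$ and $|D_yf(s,y,\w)|\le c(s)$ for a.e.\ $s$ and all $(y,\w)$.}
\medskip

Let $I=[a,b]\subset[0,S]$, $a<b$. We write $\B_I$ for the Banach space of fields $g:I\times\R^n\to\R^n$, measurable in $s$ and $C^1$ in $y$, with finite norm
\[
\|g\|:=\int_I\sup_{y}\max\{|g(s,y)|,|D_yg(s,y)|\}\,ds .
\]
The set $\C_I\subset\B_I$ of \emph{relaxed fields} is the closed convex hull of the fields $f_w(s,y):=f(s,y,w(s))$, $w\in\W$. If an element of $\C_I$ is replaced on a subinterval $J$ by an element of $\C_J$, the result lies in $\C_I$ and has moved by at most $2\int_Jc$. For the first assertion, concatenate the controls in two finite convex combinations pairwise, with product weights, and then take limits.

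An \emph{arc} on $I$ is a pair $(x,g)\in\R^n\times\C_I$. Its trajectory solves $\dot y=g(s,y)$, $y(a)=x$, and its endpoint is $\Phi_I(x,g):=y(b)$. By the standard theory of ODEs, $\Phi_I$ is of class $C^1$ on $\R^n\times\B_I$, each $\Phi_I(\cdot,g)$ is a diffeomorphism, and
\begin{equation}\label{der}
D_g\Phi_I(x,g)\,d=\int_a^bM(b,s)\,d(s,y(s))\,ds ,
\end{equation}
where $M$ is the fundamental matrix of the variational equation. With $\Lambda:=\exp\int_0^Sc$, the trajectories of two arcs satisfy
\begin{equation}\label{gronwall}
\|y-y'\|_\infty\le\Lambda\big(|x-x'|+\|g-g'\|\big).
\end{equation}
We put $\C:=\C_{[0,S]}$. The elements $p\in\C$ are also called \emph{relaxed processes}, and $y_p$ denotes the trajectory of $(\bar y,p)$. The \emph{arc of $p$ on $I$} is $(y_p(a),p|_I)$. Finally, $\Gamma_N:=\{\gamma\in[0,1]^N:\sum_i\gamma^i\le1\}$.

\section{Normal arcs and pinned arcs}

\subsection{Regularity and an implicit function lemma}

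\begin{definition}
A $C^1$ map $Q:\B_I\to\R^k$ is \emph{regular} at $g\in\C_I$ if the convex set $DQ(g)(\C_I-g)$ is a neighbourhood of $0$. Given a $C^1$ map $P:\R^n\to\R^k$, an arc $(x,g)$ is \emph{$P$-normal} if $P\circ\Phi_I(x,\cdot)$ is regular at $g$. For $k=0$ these conditions always hold.
\end{definition}

This is the normality of the Maximum Principle for the constraint $P(y(b))=\mathrm{const}$. Indeed, by convex separation, formula \eqref{der} and the separability of $\FW$, an arc fails to be $P$-normal exactly when there is $\mu\ne0$ such that the solution of
\[
\dot\lambda=-\lambda\cdot D_yg(s,y(s)),\qquad\lambda(b)=\mu\cdot DP(y(b))
\]
satisfies $\lambda(s)\cdot f(s,y(s),\w)\le\lambda(s)\cdot g(s,y(s))$ for a.e.\ $s$ and all $\w\in\FW$.

Regularity is witnessed by finitely many variations. Hence it is an open condition. For the same reason, it persists if we only allow variations that vanish on a sufficiently short interval.

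Let $Q$ be regular at $\bar g$. After multiplying $Q$ by a positive constant, which we shall do without mention, we can choose $X=(X_1^\pm,\dots,X_k^\pm)$ in $\C_I$ such that $DQ(\bar g)(X_i^\pm-\bar g)=\pm e_i$. We call $X$ a \emph{frame} for $Q$ at $\bar g$. For $\alpha\in\R^k$ with $|\alpha|_1\le1$, we set
\[
g\oplus_X\alpha:=(1-|\alpha|_1)\,g+\sum_{i=1}^k\big(\alpha_i^+X_i^++\alpha_i^-X_i^-\big)\in\C_I ,
\]
where $\alpha_i^\pm$ are the positive and negative parts of $\alpha_i$. Then
\begin{equation}\label{frame}
DQ(\bar g)(\bar g\oplus_X\alpha-\bar g)=\alpha .
\end{equation}

\begin{lma}\label{ift}
Let $Q:\R^n\times\B_I\to\R^k$ be $C^1$, and let $X$ be a frame for $Q(\bar x,\cdot)$ at $\bar g$. For $(x,g,z)$ near $(\bar x,\bar g,Q(\bar x,\bar g))$, the equation $Q(x,g\oplus_X\alpha)=z$ has a unique solution $\alpha(x,g,z)$ in a fixed small ball about $0$. This solution is Lipschitz in $(x,g,z)$ and vanishes when $Q(x,g)=z$.
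\end{lma}

\begin{proof}
We have $g\oplus_X\alpha=g+(\bar g\oplus_X\alpha-\bar g)-|\alpha|_1(g-\bar g)$. By \eqref{frame} and the continuity of $DQ$, the map $\alpha\mapsto Q(x,g\oplus_X\alpha)-\alpha$ has Lipschitz constant at most $1/2$ for $(x,g,\alpha)$ near $(\bar x,\bar g,0)$. The contraction principle with parameters gives the result.
\end{proof}

\subsection{The order of an arc}

For an arc $(x,g)$ on $I$ and a subinterval $J\subset I$, put
\[
K_J(x,g):=\big\{D_g\Phi_I(x,g)(g'-g):\ g'\in\C_I,\ g'=g\text{ outside }J\big\},\qquad L_J:=\operatorname{span}K_J .
\]
The \emph{order} $\ord_J(x,g)$ is the largest $k$ such that some linear map $\R^n\to\R^k$ sends $K_J(x,g)$ onto a neighbourhood of $0$. It is lower semicontinuous in $(x,g)$, nondecreasing in $J$, and at most $\dim L_J$. Since flows are diffeomorphisms, $\ord_J$ and $\dim L_J$ depend only on the restriction of the arc to $J$.

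\begin{lma}\label{mix}
If $\dim L_J(x,g)\ge k$, there is $g^*\in\C_I$ with the following property. Every $q$ close enough to $g$ and of the form $q=(1-\varepsilon)g'+\varepsilon g^*$, with $0<\varepsilon\le1$ and $g'\in\C_I$, satisfies $\ord_J(x,q)\ge k$.
\end{lma}

\begin{proof}
Choose $g_1,\dots,g_k\in\C_I$, equal to $g$ outside $J$, such that the vectors $D_g\Phi_I(x,g)(g_i-g)$ are independent. Let $g^*$ be the mean of $g,g_1,\dots,g_k$. Then $q\pm\frac{\varepsilon}{k+1}(g_i-g)\in\C_I$, and the vectors $D_g\Phi_I(x,q)(g_i-g)$ are still independent.
\end{proof}

\subsection{Pinned arcs}

\begin{definition}\label{pinned}
An arc $(x,g)$ on $I$ is \emph{pinned} if there is a $C^1$ map $P:\R^n\to\R^k$, $0\le k\le n$, such that:
\begin{itemize}
\item[\rm(P1)] $(x,g)$ is $P$-normal;
\item[\rm(P2)] if $g'\in\C_I$ and $P(\Phi_I(x,g'))=P(\Phi_I(x,g))$, then $\Phi_I(x,g')=\Phi_I(x,g)$.
\end{itemize}
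An arc, or a relaxed process, is \emph{piecewise pinned} if finitely many times, called \emph{nodes}, divide it into pinned arcs.
\end{definition}

For instance, an arc of order $n$ is pinned by $P=\mathrm{id}$, for which (P2) is void.

\section{Abundance and negligible sets}

\begin{definition}\label{abundant}
A family $\V\subset\W$ is \emph{abundant} if, for all $w_0,\dots,w_N\in\W$ and $\delta>0$, there is $\theta:\Gamma_N\to\V$ such that $\gamma\mapsto y[\theta(\gamma)]$ is continuous in the $C^0$ norm and
\[
\|y[\theta(\gamma)]-y_{f_\gamma}\|_\infty<\delta\quad\forall\gamma\in\Gamma_N,\qquad\text{where } f_\gamma:=f_{w_0}+\sum_{i=1}^N\gamma^i(f_{w_i}-f_{w_0}).
\]
\end{definition}

\begin{remark}
The Introduction of \cite{PR} describes abundance as uniform approximation, while the inequality displayed in \cite[Definition 4.1]{PR} involves only the time $S$. Local statements need the uniform version. For example, take $\dot y=w\in[-1,1]$ and $\bar y=0$. The controls that switch once from $1$ to $-1$ reproduce all endpoints continuously, yet none of their trajectories is close to $\hat y\equiv0$, which is normal for $\T=\{0\}$.
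\end{remark}

\begin{lma}\label{families}
{\rm(a)} If $\V$ is abundant, the approximation property of Definition \ref{abundant} holds for every continuous map $\Gamma_N\ni\gamma\mapsto p_\gamma\in\C$ in place of $f_\gamma$. {\rm(b)} $\W$ is abundant.
\end{lma}

\begin{proof}
(a) By a partition of unity, $p_\gamma$ is uniformly approximated by convex combinations of finitely many $f_{w_i}$, with coefficients continuous in $\gamma$. Compose these coefficients with the corresponding map $\theta$ and use \eqref{gronwall}.

(b) This is the chattering lemma \cite{G}. Put $\gamma^0:=1-\sum_{i\ge1}\gamma^i$. Divide $[0,S]$ into $m$ equal intervals, and divide each of them into consecutive pieces of relative lengths $\gamma^0,\dots,\gamma^N$. Let $\theta_m(\gamma)$ equal $w_i$ on the $i$-th pieces. Then $f_{\theta_m(\gamma)}$ is continuous in $\gamma$. If $\chi_i$ is the indicator function of the $i$-th pieces, the integral of $\chi_i-\gamma^i$ over any interval is at most $2S/m$ in absolute value. The functions $f_{w_i}(\cdot,y_{f_\gamma}(\cdot))$ form a compact subset of $L^1$. Approximating them by step functions, we get $\int_0^t(f_{\theta_m(\gamma)}-f_\gamma)(s,y_{f_\gamma}(s))\,ds\to0$ uniformly in $(t,\gamma)$. Gronwall's lemma concludes the proof.
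\end{proof}

\begin{definition}
A closed set $\mathcal A\subset\C$ is \emph{negligible} if, for every $N$, the continuous maps $\Gamma_N\to\C$ that miss $\mathcal A$ are dense in the uniform metric. A subset of $\C$ is \emph{null} if it is contained in a countable union of closed negligible sets.
\end{definition}

Negligible sets are the $Z$-sets of infinite-dimensional topology. The maps that miss a closed set form an open set. So, by Baire's theorem, the maps that miss a null set are dense. In particular, a closed null set is negligible.

\begin{lma}\label{avoid}
Let $\mathcal Z\subset C^0([0,S],\R^n)$ be closed, and assume that $\{p\in\C:y_p\in\mathcal Z\}$ is null. Then $\V:=\{w\in\W:y[w]\notin\mathcal Z\}$ is abundant.
\end{lma}

\begin{proof}
Approximate $f_\gamma$ by a continuous family $p_\gamma$ with $y_{p_\gamma}\notin\mathcal Z$. By compactness these trajectories are at a positive distance from $\mathcal Z$. Now apply Lemma \ref{families} to $\W$, with $\delta$ smaller than that distance.
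\end{proof}

\section{The main result}

\begin{thm}[{\sc A converse to the normality criterion}]\label{main}
Assume {\rm(SH)}. Let $\T$ be closed, and let $\hat y$ be a feasible extended trajectory. The following conditions are equivalent.
\begin{itemize}
\item[$(i)$] No abundant family has an infimum gap at $\hat y$.
\item[$(ii)$] For every $r>0$ there is $z\in\T$ such that every abundant family contains a control $v$ with $y[v](S)=z$ and $\|y[v]-\hat y\|_\infty<r$.
\item[$(iii)$] For every $r>0$ there is a piecewise pinned $p\in\C$ with $y_p(S)\in\T$ and $\|y_p-\hat y\|_\infty<r$.
\end{itemize}
\end{thm}

For the global version, let $\mathcal R_\V:=\{y[v](S):v\in\V\}$, and define the \emph{core} of the system as
\[
\K:=\bigcap_{\V\text{ abundant}}\mathcal R_\V .
\]

\begin{thm}[{\sc One point for all abundant families}]\label{global}
Assume {\rm(SH)}. The core $\K$ is the set of endpoints of piecewise pinned relaxed processes. A closed set $\T$ meets $\mathcal R_\V$ for every abundant $\V$ if and only if it meets $\K$. Moreover, for $\T$ closed and $h:\R^n\to\R$ lower semicontinuous,
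\begin{equation}\label{minimax}
\sup_{\V\text{ abundant}}\ \inf_{\T\cap\mathcal R_\V}h\;=\;\inf_{\T\cap\K}h ,
\end{equation}
with the convention $\inf\emptyset=+\infty$.
\end{thm}

\begin{remark}
The reduction from closed sets to points depends on the differential equation, and it is false for general continuous maps on convex sets. Let $C$ be Wong's Cantor set in the Hilbert cube \cite{Wo}. Its complement is not simply connected, so $C$ is not a $Z$-set. Let $e$ be a continuous real function on the cube that is injective on $C$, and put $\Phi:=(\operatorname{dist}(\cdot,C),e)$. The preimage of the compact set $\Phi(C)\subset\R^2$ is $C$. However, each fibre over $\Phi(C)$ is a single point, hence a $Z$-set.
\end{remark}

Under an accessibility assumption, one arc suffices and no auxiliary target is needed.

\begin{cor}\label{accessible}
In the setting of Theorem \ref{main}, assume that for every $b\in(0,S]$ some arc on $[0,b]$ starting at $\bar y$ has order $n$. Then $(i)$ holds if and only if $\hat y$ is a uniform limit of trajectories of feasible relaxed processes along which no nonzero adjoint path satisfies the maximum condition.
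\end{cor}

\section{Proofs of the main results}

\subsection{Piecewise pinned processes are interpolated exactly}

\begin{prop}\label{suff}
Let $p\in\C$ be piecewise pinned, with nodes $0=s_0<\dots<s_m=S$. For every abundant $\V$ and every $\delta>0$, there is $v\in\V$ such that $\|y[v]-y_p\|_\infty<\delta$ and $y[v](s_j)=y_p(s_j)$ for all $j$.
\end{prop}

\begin{proof}
Let $P_j$ pin the $j$-th arc, and set
\[
Q(g):=\big(P_j(y_g(s_j))-P_j(y_p(s_j))\big)_{j=1}^m .
\]
This map is regular at $p$. Otherwise some $\mu=(\mu_1,\dots,\mu_m)\neq0$ would be nonpositive on $DQ(p)(\C-p)$. Let $j$ be the last index with $\mu_j\ne0$. Variations supported in $[s_{j-1},s_j]$ do not affect the earlier components of $Q$, so $\mu_j$ would contradict (P1) for the $j$-th arc.

Let $X$ be a frame for $Q$ at $p$. By \eqref{frame}, for small $\rho$ we have $|Q(p\oplus_X\alpha)-\alpha|_1\le\rho/2$ on the ball $|\alpha|_1\le\rho$. This ball is homeomorphic to a simplex. Hence Lemma \ref{families} gives controls $\theta(\alpha)\in\V$ whose trajectories depend continuously on $\alpha$ and are so close to those of $p\oplus_X\alpha$ that $\alpha\mapsto\alpha-Q(f_{\theta(\alpha)})$ maps the ball into itself. By Brouwer's theorem, some $v=\theta(\alpha)$ satisfies $Q(f_v)=0$. By (P2) and induction on $j$, we get $y[v](s_j)=y_p(s_j)$. Finally, $\rho$ and the approximation error can be taken arbitrarily small.
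\end{proof}

\subsection{Windows and words}

A \emph{window} is a compact nondegenerate interval $I\subset(0,S)$. For $0\le k\le n+1$, let $\mathcal O_k(I)$ be the open set of arcs on $I$ with $\ord_I\ge k$. Let $\mathcal E_k(I)$ be the \emph{interior}, in $\R^n\times\C_I$, of the set of arcs $(x,g)$ with the following property:
\begin{quote}
for every $\eta>0$ there is a continuous path $[0,1]\ni\tau\mapsto g_\tau\in\C_I$ such that $g_0=g$, $(x,g_1)\in\mathcal O_k(I)$, and $|\Phi_I(x,g_\tau)-\Phi_I(x,g)|<\eta$ for all $\tau$.
\end{quote}
We say that $I$ is a \emph{$\underline k$-window} for $p\in\C$ if the arc of $p$ on $I$ lies in $\mathcal O_k(I)$, and a \emph{$k$-window} if it lies in $\mathcal E_k(I)$. So order $k$ is present on a $\underline k$-window, and on a $k$-window it can be produced with an arbitrarily small displacement of the endpoint. Every window is a $0$-window, and none is an $(n+1)$-window.

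A \emph{word} is a finite string $\omega=\ell_1\cdots\ell_m$ of letters $k$ and $\underline k$. The process $p$ \emph{carries} $\omega$ if there are pairwise disjoint windows $I_1,\dots,I_m$, in increasing order, such that $I_j$ is an $\ell_j$-window for $p$. The same windows then serve for all processes near $p$. We write $k^M$ for the letter $k$ repeated $M$ times.

Fix a closed set $\T$, a continuous path $\hat y$ and $r\in(0,+\infty]$. Put
\[
\F:=\{p\in\C:\ y_p(S)\in\T,\ \|y_p-\hat y\|_\infty<r\},\qquad
\F(\omega):=\{p\in\F:\ p\text{ does not carry }\omega\}.
\]

\begin{prop}\label{steer}
Let $\omega^-,\omega^+$ be words and let $0\le k\le n$. If $\F(\omega^-k^M\omega^+)$ is null for every $M$, then $\F(\omega^-\underline k\,\omega^+)$ is null.
\end{prop}

\begin{proof}
It is enough to prove that, for each $r'<r$, the closed set
\[
\mathcal A:=\{p\in\F(\omega^-\underline k\,\omega^+):\ \|y_p-\hat y\|_\infty\le r'\}
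\]
is negligible. Let $\Gamma_N\ni\gamma\mapsto p_\gamma\in\C$ be continuous, and let $\varepsilon>0$ be so small that $r'':=r'+\Lambda\varepsilon<r$. Choose $\delta>0$ such that the integral of $2c$ over any set of measure at most $(N+1)\delta$ is less than $\varepsilon$. Choose $M>N+1+S/\delta$. After an arbitrarily small perturbation of the family, we may assume that no $p_\gamma$ lies in $\F(\omega^-k^M\omega^+)$. We write $y^\gamma:=y_{p_\gamma}$, and we shall construct a continuous family $q_\gamma\notin\mathcal A$ with $\|q_\gamma-p_\gamma\|<\varepsilon$.

Call a window \emph{short} if its length is less than $\delta$. Let $G\subset\Gamma_N$ be the open set of those $\gamma$ for which $p_\gamma$ carries $\omega^-k^{N+1}\omega^+$ with the $N+1$ middle windows short. Among disjoint windows, at most $S/\delta$ are not short. Hence $G$ contains the compact set
\[
D:=\{\gamma:\ y^\gamma(S)\in\T,\ \|y^\gamma-\hat y\|_\infty\le r''\}.
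\]
If $D$ is empty there is nothing to do. Otherwise choose compact sets $D_1,D_2\subset G$ with $D\subset\operatorname{int}D_1$ and $D_1\subset\operatorname{int}D_2$, interiors being relative to $\Gamma_N$. By compactness there is $\zeta>0$ such that
\begin{equation}\label{margin}
\operatorname{dist}(y^\gamma(S),\T)>\zeta\qquad\text{whenever }\gamma\notin\operatorname{int}D_1\text{ and }\|y^\gamma-\hat y\|_\infty\le r''.
\end{equation}

\emph{Step 1: time zones.} There are continuous functions $0<t_0<\dots<t_{N+1}<S$ on $G$ with the following properties: $p_\gamma$ carries $\omega^-$ before $t_0(\gamma)$, it carries $\omega^+$ after $t_{N+1}(\gamma)$, and it has a short $k$-window in each \emph{zone} $(t_i(\gamma),t_{i+1}(\gamma))$, $i=0,\dots,N$.

To see this, consider the times $t\in(0,S)$ such that $p_\gamma$ carries $\omega^-$ strictly before $t$, and carries $k^{N+1}\omega^+$ strictly after $t$ with the first $N+1$ windows short. These times form a nonempty interval, and each of them remains admissible for nearby $\gamma$. A partition of unity therefore gives a continuous admissible $t_0$. Next use the times $t$ such that $(t_0(\gamma),t)$ contains a short $k$-window and the rest of the word is carried after $t$ in the same way. This gives $t_1$, and we continue up to $t_{N+1}$.

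Since $D_2$ is compact and letters are open conditions on arcs, we can reduce $\zeta$ so that the following also holds.
\begin{itemize}
\item[$(*)$] If $\gamma\in D_2$, and if $q\in\C$ satisfies $q=p_\gamma$ and $|y_q-y^\gamma|\le\zeta$ on $[t_{N+1}(\gamma),S]$, then $q$ carries $\omega^+$ after $t_{N+1}(\gamma)$.
\end{itemize}

\emph{Step 2: local deformations, chosen backwards in time.} Put $\zeta_{N+1}:=\zeta$. For $i=N,N-1,\dots,0$ we construct a number $\zeta_i\in(0,\zeta_{i+1}]$ and a finite open cover $\mathcal U_i$ of $D_2$. Set
\[
\eta_i:=\frac{\zeta_{i+1}}{(N+1)\Lambda}.
\]
Given $\gamma_0\in D_2$, take a short $k$-window $I=[a,b]$ in its $i$-th zone, and a path as in the definition of $\mathcal E_k(I)$ with $\eta=\eta_i$. For $\gamma$ near $\gamma_0$, precede this path by the segment from $p_\gamma|_I$ to $p_{\gamma_0}|_I$. We obtain fields $g^\gamma_\tau\in\C_I$, continuous in $(\gamma,\tau)$, with $g_0^\gamma=p_\gamma|_I$. If $\gamma$ lies in a small enough neighbourhood of $\gamma_0$ and $\zeta_i$ is small enough, then:
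\begin{itemize}
\item[(a)] $I$ lies in the $i$-th zone of $\gamma$;
\item[(b)] $|\Phi_I(y^\gamma(a),g^\gamma_\tau)-y^\gamma(b)|<\eta_i$ for all $\tau\in[0,1]$;
\item[(c)] $(x,g^\gamma_1)\in\mathcal O_k(I)$ whenever $|x-y^\gamma(a)|\le\zeta_i$.
\end{itemize}
Let $\mathcal U_i$ be a finite subcover of $D_2$ by these neighbourhoods, and take a common $\zeta_i$.

\emph{Step 3: gluing.} Take the barycentric subdivision of a triangulation of $\Gamma_N$. Give each vertex the \emph{colour} $i\in\{0,\dots,N\}$ equal to the dimension of the face of which it is the barycentre. The vertices of any one simplex then have distinct colours. We choose the triangulation so fine that every closed vertex star meeting $D_1$ lies in $D_2$ and in some member of each cover $\mathcal U_i$.

Let $e$ be a vertex whose star meets $D_1$, and let $i$ be its colour. Choose a member of $\mathcal U_i$ containing the star, and call $I_e$ and $g^\gamma_{e,\tau}$ its window and its fields. Let $\beta_e$ be the barycentric coordinate of $e$, and put $\tau_e:=\min\{1,(N+1)\beta_e\}$. Summing over these vertices, define
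\[
q_\gamma:=p_\gamma+\sum_e\chi_{I_e}\big(g^\gamma_{e,\tau_e(\gamma)}-p_\gamma\big),
\]
where a term is zero if $\beta_e(\gamma)=0$. This family is continuous. For a given $\gamma$ the nonzero terms have distinct colours, so by (a) they act in distinct zones. Hence $q_\gamma\in\C$ and $\|q_\gamma-p_\gamma\|<\varepsilon$.

Switch on the modifications one at a time, from the latest to the earliest. Each of them then starts from the unperturbed state. By (b) and \eqref{gronwall}, the one of colour $j$ moves the trajectory after its window by at most $\Lambda\eta_j$. Moreover,
\[
\Lambda\sum_{j<i}\eta_j\le\zeta_i\qquad(0\le i\le N+1).
\]
Therefore $|y_{q_\gamma}-y^\gamma|\le\zeta_i$ at the start of a modified window of colour $i$, and $|y_{q_\gamma}-y^\gamma|\le\zeta$ after all modified windows.

Suppose that $\gamma\in D_1$. Some vertex has $\beta_e(\gamma)\ge1/(N+1)$, that is, $\tau_e(\gamma)=1$. By (c), $I_e$ is a $\underline k$-window for $q_\gamma$. Nothing has changed before $t_0(\gamma)$, and $(*)$ applies. So $q_\gamma$ carries $\omega^-\underline k\,\omega^+$.

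Suppose that $\gamma\notin D_1$. If $\|y^\gamma-\hat y\|_\infty>r''$, then $\|y_{q_\gamma}-\hat y\|_\infty>r'$ by \eqref{gronwall}. Otherwise $y_{q_\gamma}(S)\notin\T$ by \eqref{margin}. In every case $q_\gamma\notin\mathcal A$.
\end{proof}

\subsection{The choice of a process}

\begin{prop}\label{choice}
If $\F$ is not null, there are $p\in\F$, times $0=t_0<\dots<t_m=S$ and integers $k_1,\dots,k_m\in\{0,\dots,n\}$ such that each $(t_{i-1},t_i)$ contains a $\underline{k_i}$-window for $p$ and no $(k_i+1)$-window for $p$.
\end{prop}

\begin{proof}
To a word without underlined letters assign the \emph{weight} $(\nu_{n+1},\dots,\nu_0)$, where $\nu_k$ counts the occurrences of the letter $k$. Weights are well ordered lexicographically. Since $\F(n+1)=\F$ is not null, there is such a word $\omega$ of least weight for which $\F(\omega)$ is not null. This word is not empty. It does not contain the letter $0$, because deleting that letter does not change the set of processes that carry a word. Write
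\[
\omega=(k_1+1)\cdots(k_m+1)=\omega_i^-\,(k_i+1)\,\omega_i^+\qquad(1\le i\le m).
\]
For every $M$, the word $\omega_i^-k_i^M\omega_i^+$ has smaller weight than $\omega$, so $\F(\omega_i^-k_i^M\omega_i^+)$ is null. By Proposition \ref{steer}, $\F(\omega_i^-\underline{k_i}\,\omega_i^+)$ is null too. Hence some $p\in\F$ carries all the $m$ words $\omega_i^-\underline{k_i}\,\omega_i^+$ and does not carry $\omega$.

Put $t_0:=0$ and $t_m:=S$. For $0<i<m$, the process $p$ carries $\omega_{i+1}^-$, which consists of the first $i$ letters of $\omega$. Let $t_i$ be the infimum of the times at which a sequence of windows for these $i$ letters can end.

There is no $(k_i+1)$-window in $(t_{i-1},t_i)$. Indeed, such a window could be preceded by windows for $\omega_i^-$. This would contradict the definition of $t_i$ if $i<m$, and the choice of $p$ if $i=m$.

Now take windows for $\omega_i^-\underline{k_i}\,\omega_i^+$, and let $[a,b]$ be the one for $\underline{k_i}$. Clearly $a>t_{i-1}$. If $i<m$ and $b\ge t_i$, the windows for $\omega_i^+$ start strictly after $t_i$. They can then be preceded by windows for the first $i$ letters of $\omega$, so that $p$ carries $\omega$, a contradiction. Thus $[a,b]\subset(t_{i-1},t_i)$.
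\end{proof}

\subsection{A local form of pinning}

On each interval given by Proposition \ref{choice}, condition (P2) holds for fields near $p$.

\begin{prop}\label{rigid}
Let $(x,p)$ be the arc of a relaxed process on $I=[a,b]$. Assume that $(a,b)$ contains a $\underline k$-window $I_0$ and no $(k+1)$-window. Then there is a linear map $\pi:\R^n\to\R^k$ such that $(x,p)$ is $\pi$-normal and, for all $g\in\C_I$ near $p$,
\[
\pi\Phi_I(x,g)=\pi\Phi_I(x,p)\quad\Longrightarrow\quad\Phi_I(x,g)=\Phi_I(x,p).
\]
\end{prop}

\begin{proof}
Since $\ord_{I_0}\ge k$, there is $\pi$ such that $Q:=\pi\Phi_I$ has a frame $X$ at $(x,p)$ whose members equal $p$ outside $I_0$. Let $\psi(x',g,z):=g\oplus_X\alpha(x',g,z)$, with $\alpha$ as in Lemma \ref{ift}. Take a ball $U$ about $(x,p)$ so small that, whenever $(x',q)$ and $(x',g)$ lie in $U$, the field $\psi=\psi(x',g,Q(x',q))$ is defined and the $k$ vectors $D_gQ(x',\psi)(X_i^+-p)$ are independent.

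Suppose that the implication fails for some $(x,g)\in U$. For a window $J$ with $I_0\subset J\subset(a,b)$, let $g^J$ equal $g$ on $J$ and $p$ elsewhere. As $J$ exhausts $(a,b)$, the field $\psi(x,g^J,Q(x,p))$ tends to $g$. So we can fix $J$ such that
\begin{equation}\label{moved}
\Phi_I\big(x,\psi(x,g^J,Q(x,p))\big)\ne\Phi_I(x,p).
\end{equation}
We show that $J$ is a $(k+1)$-window, which is a contradiction.

Any arc on $J$ close to that of $p$ is the restriction of an arc $(x',q)$ on $I$, close to $(x,p)$, with $q=p$ outside $J$. For $\tau\in[0,1]$ put
\[
q_\tau:=\psi\big(x',(1-\tau)q+\tau g^J,Q(x',q)\big),\qquad z(\tau):=\Phi_I(x',q_\tau).
\]
The path $q_\tau$ starts at $q$, equals $p$ outside $J$, is Lipschitz, and lies in a finite-dimensional subspace. The function $\pi z$ is constant, while $z(1)\ne z(0)$ by \eqref{moved} and continuity.

Let $[0,\tau^*]$ be the largest initial interval on which $z$ is constant. There are $\tau>\tau^*$, arbitrarily close to $\tau^*$, at which $q_\tau$ is differentiable and $\dot z(\tau)\ne0$. For such $\tau$, the space $L_J(x',q_\tau)$ contains the nonzero vector $\dot z(\tau)\in\ker\pi$. By the choice of $U$, this space is also mapped onto $\R^k$ by $\pi$. So its dimension is at least $k+1$.

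Stop the path at $\tau$ and restrict it to $J$. By Lemma \ref{mix}, an arbitrarily short segment prolongs it into $\mathcal O_{k+1}(J)$. Up to $\tau$, the endpoint on $J$ is the image of $z$ under a fixed diffeomorphism, so its displacement along the whole path is as small as we wish. This holds for all arcs on $J$ close to that of $p$, so $J$ is a $(k+1)$-window.
\end{proof}

\subsection{From local pinning to pinning}

Condition (P2) concerns all fields, not only those near a given one. This matters, because abundance gives no information on the distance between fields. We obtain the full condition by a further subdivision.

\begin{prop}\label{refine}
Let $(x,p)$ be a $\pi$-normal arc on $I=[a,b]$, with $\pi$ linear. Arbitrarily close to $p$ there is $\bar g\in\C_I$ such that $\pi\Phi_I(x,\bar g)=\pi\Phi_I(x,p)$ and $(x,\bar g)$ is piecewise pinned.
\end{prop}

\begin{proof}
We drop $x$ from the notation and write $\Phi:=\Phi_I(x,\cdot)$, $Q:=\pi\Phi$. The set
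\[
\M:=\{g\in\C_I:\ Q(g)=Q(p),\ Q\text{ is regular at }g\}
\]
is open in a complete metric space, so it is a Baire space. Call the points of $a+(b-a)\mathbb Q$ \emph{rational}, and let $\mathcal J$ be the family of compact nondegenerate subintervals of $I$ with rational endpoints. Each $\ord_J$ is bounded, integer valued and lower semicontinuous, so it is locally constant on a dense open subset of $\M$. Choose $\bar g\in\M$, as close to $p$ as desired, in all these sets for $J\in\mathcal J$.

\emph{Step 1. For each $J\in\mathcal J$, we have $\dim L_J(q)=\ord_J(\bar g)$ for all $q\in\M$ near $\bar g$.}

Let $q$ lie in an open neighbourhood of $\bar g$ in $\M$ on which $\ord_J$ is constant. Suppose that $\dim L_J(q)$ exceeds this constant, and take $g^*$ from Lemma \ref{mix} at $q$. Lemma \ref{ift} corrects $(1-\varepsilon)q+\varepsilon g^*$ to a point of $\M$. This point still contains $g^*$ with a positive weight, and it tends to $q$ as $\varepsilon\to0$. Its order on $J$ is therefore too large, a contradiction.

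\emph{Step 2: a neighbourhood of a given time.} Fix $t\in I$. Among the $J\in\mathcal J$ that are neighbourhoods of $t$ in $I$, choose one for which $k:=\ord_J(\bar g)$ is least. After shrinking $J$, we may assume that $Q$ has a frame $Z$ at $\bar g$ whose members equal $\bar g$ on $J$. Choose a linear map $\sigma:\R^n\to\R^k$ and a frame $X$ for $\sigma\Phi$ at $\bar g$ whose members equal $\bar g$ outside $J$. By Step 1, for $q\in\M$ near $\bar g$ the vectors $D\Phi(q)(X_i^+-\bar g)$ form a basis of $L_J(q)$. Hence there is a constant $C$ such that, for these $q$,
\begin{equation}\label{inj}
|\xi|\le C|\sigma\xi|\qquad\forall\xi\in L_J(q).
\end{equation}
We claim that, for some $\rho>0$ and all $g\in\C_I$,
\begin{equation}\label{fibre}
g=\bar g\text{ outside }J,\quad\|g-\bar g\|<\rho,\quad\sigma\Phi(g)=\sigma\Phi(\bar g)\quad\Longrightarrow\quad\Phi(g)=\Phi(\bar g).
\end{equation}

Let $g$ satisfy the three premises. For $\tau\in[0,1]$ and small $\alpha,\beta$, put
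\[
q^0:=\bar g\oplus_Z\beta,\qquad d:=\big((1-\tau)\bar g+\tau g\big)\oplus_X\alpha-\bar g,\qquad q:=q^0+d .
\]
Then $q\in\C_I$, because $d$ vanishes outside $J$ and $q^0=\bar g$ on $J$. Consider the equations
\begin{equation}\label{system}
Q(q)-Q(\bar g)=0,\qquad\sigma\big(\Phi(q)-\Phi(q^0)\big)=0 .
\end{equation}
Let $A:=\pi\circ(\sigma|_{L_J(\bar g)})^{-1}$. As a function of $(\beta,\alpha)$, the left-hand side of \eqref{system} differs from the invertible linear map $(\beta+A\alpha,\alpha)$ by a map whose Lipschitz constant tends to $0$ with $\rho$, $|\alpha|$ and $|\beta|$. This follows from \eqref{frame}, as in Lemma \ref{ift}. So, for small $\rho$, there is a solution $(\beta(\tau),\alpha(\tau))=O(\rho)$ that is Lipschitz in $\tau$ and vanishes at $\tau=0$. Along it, $q\in\M$.

For a.e.\ $\tau$ we have $\xi:=D\Phi(q)\dot d\in L_J(q)$, $DQ(\bar g)\dot q^0=\dot\beta$ and $\|\dot q^0\|=O(|\dot\beta|)$. Differentiating \eqref{system} gives
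\[
DQ(q)\dot q^0=-\pi\xi,\qquad\sigma\xi=\sigma\big(D\Phi(q^0)-D\Phi(q)\big)\dot q^0 .
\]
The first identity yields $|\dot\beta|\le|\pi\xi|+o(1)|\dot\beta|$, where $o(1)\to0$ as $\rho\to0$. The second, together with \eqref{inj}, yields $|\xi|\le o(1)|\dot\beta|$. So $\dot\beta=0$ and $\xi=0$ if $\rho$ is small. It follows that $\beta\equiv0$ and that $\Phi(q)$ is constant in $\tau$. At $\tau=1$ this says that $\Phi(g\oplus_X\alpha(1))=\Phi(\bar g)$. Both $\alpha(1)$ and $0$ now solve $\sigma\Phi(g\oplus_X\alpha)=\sigma\Phi(\bar g)$. By the uniqueness in Lemma \ref{ift}, $\alpha(1)=0$, and \eqref{fibre} is proved.

\emph{Step 3: the partition.} For each $t\in I$, choose a relatively open interval $U_t\ni t$ of $I$ such that $U_t\subset J$ and $2\int_{U_t}c<\rho$, where $J$ and $\rho$ are those of Step 2. Call $J'\in\mathcal J$ \emph{good} if, for some $t$, it is a neighbourhood of $t$ in $I$ and is contained in $U_t$.

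The arc of $\bar g$ on a good interval $J'$ is pinned. Indeed, $\ord_{J'}(\bar g)=k$ by minimality and monotonicity. So $K_{J'}(\bar g)$ is a neighbourhood of $0$ in the $k$-dimensional space $L_J(\bar g)$, on which $\sigma$ is injective. Let $\Psi$ be the flow of $\bar g$ from the end of $J'$ to $b$. Then $P:=\sigma\circ\Psi$ satisfies (P1). Every modification of $\bar g$ on $J'$ lies within distance less than $\rho$ of $\bar g$, so (P2) follows from \eqref{fibre} and the injectivity of $\Psi$.

It remains to divide $I$ into finitely many good intervals. Let $\Sigma$ be the set of rational $s\in(a,b]$ such that $[a,s]$ can be so divided. Using $t=a$, we see that $\Sigma\neq\emptyset$. No $s<b$ is a maximum of $\Sigma$, because a good interval ending at $s$ can be slightly lengthened. Let $s^*:=\sup\Sigma$, and suppose that $b\notin\Sigma$. Then there is $s\in\Sigma\cap U_{s^*}$ with $s<s^*$. Append the good interval $[s,s']$, where $s'\in U_{s^*}$ is rational and either $s'>s^*$ or $s'=s^*=b$. Both cases are contradictory, so $b\in\Sigma$.
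\end{proof}

\subsection{Conclusion of the proofs}

The last three propositions give the following statement:
\begin{equation}\label{key}
\text{\emph{if $\F$ is not null, it contains a piecewise pinned process.}}
\end{equation}
Indeed, take $p$ and the times $t_i$ from Proposition \ref{choice}. On each $[t_{i-1},t_i]$, take $\pi$ from Proposition \ref{rigid} and replace $p$ by a nearby field $\bar g$ from Proposition \ref{refine}. By Proposition \ref{rigid}, the state at $t_i$ does not change. The resulting process is piecewise pinned, has the same endpoint as $p$, and is as close to $p$ as we wish. So it lies in $\F$.

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{suff} gives $(iii)\Rightarrow(ii)$, with $z=y_p(S)$. The implication $(ii)\Rightarrow(i)$ is trivial. If $(iii)$ fails for some $r$, then $\F$ is null by \eqref{key}. Apply Lemma \ref{avoid} with $\mathcal Z:=\{y:\ y(S)\in\T,\ \|y-\hat y\|_\infty\le r/2\}$. This gives an abundant family with an infimum gap at $\hat y$, so $(i)$ fails.
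\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
By Proposition \ref{suff}, the endpoints of piecewise pinned processes lie in $\K$. Suppose that a closed set $\T$ contains no such endpoint. By \eqref{key} with $r=+\infty$, and by Lemma \ref{avoid}, there is an abundant $\V$ with $\mathcal R_\V\cap\T=\emptyset$. Taking for $\T$ a single point proves the first assertion, and the second then follows.

In \eqref{minimax}, the inequality $\le$ holds because $\K\subset\mathcal R_\V$. Conversely, if a real number $m$ is smaller than the right-hand side, the closed set $\T\cap\{h\le m\}$ misses $\K$. So it misses $\mathcal R_\V$ for some abundant $\V$, and the left-hand side is at least $m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{accessible}]
The processes in the statement are those of order $n$ on $[0,S]$, and they are pinned. Conversely, let $p$ be piecewise pinned, and let $P$ pin its first arc, on $[0,s_1]$. For small $b_0>0$, the arc of $p$ on $[b_0,s_1]$ is still $P$-normal. Take $b<b_0$ very small, and replace $p$ on $[0,b]$ by an arc of order $n$. Then use Lemma \ref{ift} on $[b_0,s_1]$ to restore the value of $P$ at time $s_1$. By (P2), the state at $s_1$ is restored too. The new process has order $n$, has the same endpoint as $p$, and tends to $p$ as $b\to0$. The result follows from Theorem \ref{main}.
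\end{proof}

\section{An application to a totally abnormal problem}\label{application}

Fix an integer $m\ge2$. Let $\varphi(s,y)\ge0$ be a smooth bounded function with bounded gradient that vanishes exactly where $|y|\le\operatorname{dist}(s,\mathbb Z)$. On $[0,m]$ consider
\[
\dot y=w\in[-1,1],\qquad\dot z=\varphi(s,y),\qquad(y,z)(0)=(0,0),\qquad\T=\{(0,0)\}.
\]
Here every relaxed field is of the form $f_w$. Along a feasible process, $\varphi$ and its gradient vanish, so the constant covector $(0,-1)$ is an abnormal multiplier. Thus criterion {\bf (A)} applies to no feasible process. Moreover, the targets $\{(0,-\varepsilon)\}$ are unreachable for all $\varepsilon>0$.

Nevertheless, \emph{no abundant family has an infimum gap at the process $\hat w\equiv0$.} Indeed, its arc on $[j-1,j]$ is normal for $P(y,z):=y$. Any trajectory with $y(j-1)=y(j)=0$ satisfies $|y(s)|\le\operatorname{dist}(s,\mathbb Z)$ in between, so $z$ stays constant and (P2) holds. The process is therefore piecewise pinned, and Theorem \ref{main} applies.

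The subdivision cannot be avoided: \emph{every feasible piecewise pinned process has a node at each of $1,\dots,m-1$.} Suppose that one of its arcs, with control $w$ on $[a,b]$, is pinned by $P:\R^2\to\R^k$, and that $a<j<b$ for an integer $j$. Feasibility forces $y(j)=0$ and $z\equiv0$. To first order, a variation $u$ of the control moves the endpoint by $(\int_a^bu,0)$. So $k\le1$, and $k=0$ is excluded by (P2). By (P1), $w$ is neither a.e.\ equal to $1$ nor a.e.\ equal to $-1$. Hence we can increase $w$ on one side of $j$ and decrease it on the other, obtaining an admissible variation with $\int_a^bu=0\ne\int_a^ju$. The control $w+\varepsilon u$ changes the final value of $P$ by $o(\varepsilon)$. By Lemma \ref{ift}, a correction of size $o(\varepsilon)$ restores this value. The corrected trajectory has $y(j)\ne0$, so $z(b)>0$, which contradicts (P2).

In particular, the number of arcs in Theorem \ref{main} cannot be bounded in terms of the dimension.

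\appendix
\section{Appendix}

\subsection{Why the target has to be closed}

We construct a system in $\R^3$ and a $G_\delta$ set $\T$ that meets $\mathcal R_\V$ for every abundant $\V$ but misses the core. It follows that $\K$ need not be the reachable set of an abundant family. The example was suggested by van Mill's boundary set without arcs \cite{vM}.

Choose nonempty open intervals $A_\sigma$, indexed by the finite sequences $\sigma$ of positive integers, as follows. Let $A_\emptyset=(-\frac12,\frac12)$. For each $\sigma$, let the closures of $A_{\sigma1},A_{\sigma2},\dots$ be pairwise disjoint, contained in $A_\sigma$, and arranged from left to right. Put $G:=\bigcap_j\bigcup_{|\sigma|=j}A_\sigma$. Let $\Omega$ be the union, over all $j\ge1$ and all sequences $\sigma\nu$ of length $j$ with last entry $\nu$, of the open sets
\[
\big\{(t,x,y):\ 2^{-j}<t<\tfrac98\,2^{-j},\quad x\in A_{\sigma\nu},\quad(-1)^\nu y>2^{-j-1}\big\}.
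\]
Let $\varphi\ge0$ be a smooth bounded function with bounded gradient that is positive exactly on $\Omega$. With $w\in[-1,1]$, $S=2$ and initial state $0$, consider
\[
(\dot x,\dot y,\dot z)=(w,0,0)\ \text{ on }[0,1],\qquad(\dot x,\dot y,\dot z)=\big(0,w,\varphi(s-1,x,y)\big)\ \text{ on }(1,2],
\]
and let $\T:=G\times\R\times\{0\}$.

\emph{The set $\T$ misses $\K$.} Let $x_0\in G$, say $x_0\in A_{\nu_1\cdots\nu_j}$ for all $j$. Some sign $e$ equals $(-1)^{\nu_j}$ for infinitely many $j$. Replace any control by $e$ on $[1,1+\delta]$, with $\delta>0$ arbitrarily small. If $x(1)=x_0$, the new trajectory enters $\Omega$, so $z(2)>0$. Hence the processes with $x(2)=x_0$ and $z(2)=0$ form a negligible set. By Lemma \ref{avoid}, some abundant family avoids them.

\emph{Every abundant family reaches $\T$.} Approximate the constant controls ranging from $-1$ to $1$. This gives a continuous family of original trajectories, indexed by $\gamma\in[0,1]$, whose values $x_\gamma:=x_\gamma(1)$ cover $\overline{A_\emptyset}$. We construct nested compact intervals $B_j\subset[0,1]$ and sequences $\sigma_j$ of length $j$, each extending the previous one, such that $\gamma\mapsto x_\gamma$ maps $B_j$ onto $\overline{A_{\sigma_j}}$. We also require that, for $j\geq1$ and $\gamma\in B_j$, the trajectory avoids $\Omega$ while $2^{-j}<s-1<\frac98 2^{-j}$.

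The interval $B_0$ exists by continuity. Given $B_{j-1}$ and $\sigma=\sigma_{j-1}$, choose for each $l\ge1$ a compact subinterval of $B_{j-1}$ that is mapped onto the closed convex hull of $A_{\sigma(2l)}\cup A_{\sigma(2l+1)}$. These subintervals are pairwise disjoint, so their lengths tend to $0$. On one of them, therefore, $\gamma\mapsto y_\gamma(1+2^{-j})$ oscillates by at most $2^{-j-2}$. For a suitable $\nu\in\{2l,2l+1\}$, we then have $(-1)^\nu y_\gamma(1+2^{-j})\le2^{-j-2}$ on the whole subinterval. Since $|\dot y|\le1$, it follows that $(-1)^\nu y_\gamma\le\frac38 2^{-j}$ at the times in question. Let $\sigma_j:=\sigma\nu$, and let $B_j$ be a compact subinterval of the chosen one that is mapped onto $\overline{A_{\sigma_j}}$.

For $\gamma\in\bigcap_jB_j$, we have $x_\gamma\in G$, and the trajectory never enters $\Omega$. So it ends in $\T$.

\end{document}
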